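\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}

\title{Necessary and sufficient identification conditions for nonignorable
nonresponse data with categorical instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a categorical instrument identifies the response mechanism of an
outcome with nonignorable missing values. For a general link function, the
available sufficient condition, due to Beppu and Morikawa, is a monotone
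likelihood ratio in the respondents' outcome distribution. We replace it by
conditions that are necessary and sufficient and still involve only the
respondents. First, a scalar-outcome model is identifiable for every link if and
only if the sign of each possible response index is matched by a linear
combination of the respondents' densities. This allows any finite number of
instrument levels and nonmonotone response mechanisms. Second, for links with a
strictly convex reciprocal, which include the Logistic, Probit, Robit and
complementary log-log links, we find the exact condition for a binary
instrument. It is strictly weaker than a monotone likelihood ratio and admits
mixture models that were previously excluded. Third, we find the exact condition
for a normal outcome of dimension $d$ with a common covariance matrix. With
$d+1$ instrument levels, it says that the conditional means form a simplex with
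no obtuse dihedral angle in the Mahalanobis metric. Exactly solvable numerical
examples illustrate the conditions.
\end{abstract}

\section{Introduction}

When the chance of observing an outcome depends on the outcome itself, the
respondents form a biased sample, and adjustment for covariates does not remove
the bias \citep{little2019}. Such data are called missing not at random (MNAR).
Their analysis usually starts from a model for the response probability. Even
simple models of this kind can be unidentifiable, in which case different
parameter values fit equally well at every sample size. It is therefore useful
to have identification conditions that can be examined before the response model
is fitted.

One line of work restricts the outcome distribution of the complete data.
\citet{miao2016} treated normal and normal mixture outcomes. \citet{wang2014}
used an instrument, or shadow variable, which is a covariate related to the
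outcome and excluded from the response mechanism, together with a monotone
likelihood ratio. An instrument that satisfies the completeness condition
identifies the response mechanism nonparametrically
\citep{dhault2010,miao2024}. However, an instrument with finitely many levels is
never complete for a continuous outcome. Without completeness,
\citet{li2023} identified mean functionals under a representer condition, and
\citet{chen2026} derived bounds.

A second line of work restricts the outcome distribution of the respondents,
which can be compared with the data \citep{riddles2016}. For the Logistic link,
identification then reduces to a question on cumulant generating functions
\citep{morikawa2021,liu2019}, and this reduction also handles mixtures
\citep{beppu2022}. It is not available for other links. The closest work to ours
is \citet{beppu2024}, who proved identifiability for every link when the response
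index is affine in a monotone function of a scalar outcome and two instrument
levels have a monotone likelihood ratio. They named the exclusion of mixture
models as a limitation. We know of no weaker condition for general links, and
the issue persists in recent work. \citet{bucker2026} assumes that the
identifying moment has a unique zero, and \citet{lee2026} treat specifications
with only discrete instruments as sensitivity analyses.

In this paper, we determine exactly which respondents' distributions give
identification throughout a class of links. There are three main results.
\begin{itemize}
\item Theorem \ref{thm:all} treats the class of all links, with an index ranging
over a linear space of functions. Its condition reduces to a monotone likelihood
ratio for a binary instrument and an affine index, and to completeness for a
categorical outcome and an unrestricted index. With three or more levels it is
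strictly weaker than the condition of \citet{beppu2024}.
\item Theorem \ref{thm:convex} treats links with a strictly convex reciprocal.
For this class, which contains the standard links, the monotone likelihood ratio
can be weakened even with a binary instrument, and we find how far.
\item Theorem \ref{thm:normal} treats vector-valued normal outcomes, for which
the condition is geometric and is the same for the two classes.
\end{itemize}

Several ingredients come from earlier work. The sufficiency part of Theorem
\ref{thm:all} extends the sign-change argument of \citet{wang2014} and
\citet{beppu2024}, which belongs to the theory of total positivity
\citep{karlin1968}. Sign conditions are also known to characterize injectivity
for classes of maps between finite-dimensional spaces
\citep{muller2016,feliu2019}. Our necessity proof differs in that a single link
must serve all outcome values, which may form a continuum. The inequality behind
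Proposition \ref{prop:hazard} is due to \citet{caperaa1988}.

Section \ref{sec:setup} describes the model. Section \ref{sec:id} states the
identification conditions, Section \ref{sec:num} works through numerical
examples, and Section \ref{sec:concl} discusses the scope of the results. Proofs
are collected in the Appendix.

\section{Basic setup}\label{sec:setup}

\subsection{Observed likelihood}

Let $y$ be an outcome that is observed when $\delta=1$ and missing when
$\delta=0$. The covariates $\bm u$ and the instrument $z\in\{1,\dots,q\}$ are
always observed. Unless stated otherwise, we fix a value of $\bm u$, call it a
stratum, and drop it from the notation. Each level of $z$ has positive
probability in the stratum.

Write $P_z$ for the distribution of $y$ given $(z,\delta=1)$ and $E_z$ for its
expectation. Let $\nu$ be the distribution of $y$ given $\delta=1$. The densities
$p_z=dP_z/d\nu$ are bounded, and ``a.e.''\ refers to $\nu$.

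A \emph{link} is a continuous strictly increasing function $\Psi:\R\to(0,1)$, and
$w=1/\Psi$ is its \emph{weight function}. Decreasing links are covered by
reversing the sign of the index below. The link is known to the analyst. We
assume the following throughout.
\begin{itemize}
\item[(C1)] $P(\delta=1\mid y,z)=\Psi\{v(y)\}$, where the unknown \emph{index} $v$
belongs to a known linear space $\V$ of measurable functions.
\item[(C2)] $p_z>0$ a.e.\ for every $z$, and $\nu$ is not a point mass.
\end{itemize}
Indices that agree a.e.\ are regarded as equal. The leading case is the
\emph{affine index}
\begin{equation}\label{eq:affine}
v(y)=\alpha+\beta T,\qquad T=m(y),\qquad(\alpha,\beta)\in\R^2,
\end{equation}
where $y$ is real and $m$ is known and strictly monotone.

An index is \emph{admissible} if $E_zw(v)<\infty$ for all $z$. Bayes' formula gives
\begin{equation}\label{eq:rho}
\rho_z:=\frac1{P(\delta=1\mid z)}=E_zw(v),\qquad
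p(y\mid z)=\frac{w\{v(y)\}\,p_z(y)}{\rho_z}.
\end{equation}
Conversely, any admissible $v$ defines through \eqref{eq:rho} a distribution that
satisfies (C1) and has respondents' distributions $P_1,\dots,P_q$. The observed
likelihood of an independent sample, conditional on the instrument, is
\begin{equation}\label{eq:lik}
\prod_{i:\delta_i=1}\frac{p_{z_i}(y_i)}{\rho_{z_i}}
\prod_{i:\delta_i=0}\Bigl(1-\frac1{\rho_{z_i}}\Bigr).
\end{equation}

\subsection{Estimation}

The distributions $P_z$ can be estimated from the respondents alone, with or
without a parametric model. The index enters \eqref{eq:lik} only through
$(\rho_1,\dots,\rho_q)$. It can be estimated from this likelihood
\citep{riddles2016} or from the moment equations
\begin{equation}\label{eq:moment}
E[\delta\,w\{v(y)\}-1\mid z]=0,\qquad z=1,\dots,q,
\end{equation}
as in \citet{wang2014}. Equation \eqref{eq:moment} is equivalent to
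$E_zw(v)=\rho_z$ for all $z$. Both methods therefore need this system to have
only one solution.

\section{Identifiability}\label{sec:id}

\subsection{Definition of identification}

Given $P_1,\dots,P_q$ and $\V$, the model is \emph{identifiable for the link}
$\Psi$ if the map
\[
v\longmapsto\bigl(E_1w(v),\dots,E_qw(v)\bigr)
\]
is injective on the admissible indices. By \eqref{eq:rho}, the observed data then
determine the joint distribution of $(y,z,\delta)$. In this notation, the main
theorem of \citet{beppu2024} reads as follows.

\begin{lemma}[Identification condition by \citet{beppu2024}]\label{lem:BM}
For the affine index \eqref{eq:affine} with continuous $m$, suppose that $p_i/p_j$
is monotone and nonconstant for two levels $i$ and $j$. Then the model is
identifiable for every link.
\end{lemma}

Their response model is $\Psi\{h(\bm u;\bm\alpha)+g(\bm u;\bm\beta)m(y)\}$, with
$h$ and $g$ injectively parametrized. Identifiability in almost every stratum
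determines $h$ and $g$, and hence $\bm\alpha$ and $\bm\beta$. Thus the sufficient
conditions below for the affine index apply to that model, with discrete or
continuous $\bm u$. A noncategorical instrument is handled by selecting finitely
many of its values or by grouping it into cells. In the other direction, if
$\bm u$ is categorical and each stratum has its own index, then failure in one
stratum makes the whole model unidentifiable.

Some condition beyond dependence between $y$ and $z$ is needed.

\begin{example}
Let $P_1=N(0,1)$, $P_2=N(0,2)$ and $v(y)=\alpha+\beta y$. By symmetry,
$(\alpha,\beta)$ and $(\alpha,-\beta)$ give the same $\rho_1$ and $\rho_2$. In
particular, the model is unidentifiable for the Logistic link.
\end{example}

\subsection{Arbitrary links}

Let $\W$ be the linear span of $p_1,\dots,p_q$. We consider two conditions.
\begin{itemize}
\item[(C3)] For every nonzero $v\in\V$, there is $f\in\W$ such that $vf\ge0$ a.e.\
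and $vf$ is not a.e.\ zero.
\item[(C4)] The outcome is real, and $\V=\{bm+k:b\in\R,\ k\in\V_0\}$, where $m$ is
strictly monotone and $\V_0$ is a linear space of $\nu$-integrable functions.
\end{itemize}
Condition (C3) is the identification condition. Because it concerns only signs,
it can be checked with ordinary density or mass functions in place of the $p_z$.
For the affine index, it asks that for each $c\in\R$ some $f\in\W$ be nonpositive
on $\{T<c\}$ and nonnegative on $\{T>c\}$, without vanishing on both sets. For a
categorical outcome this is a finite list of linear feasibility problems.
Condition (C4) is a regularity condition used only for necessity. The affine
index always satisfies it.

\begin{theorem}\label{thm:all}
\begin{itemize}
\item[(a)] If (C3) holds, then the model is identifiable for every link.
\item[(b)] Suppose that (C4) holds and that (C3) fails at $v\in\V$. For every
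sufficiently small $\varepsilon>0$ and every link $\Psi_0$ for which $m$ and
$m+\varepsilon v$ are admissible, there is a link $\Psi$ under which these two
indices are admissible and give the same observed distribution. Moreover,
$1/\Psi-1/\Psi_0$ is bounded, infinitely differentiable, and zero on a right
half-line.
\end{itemize}
Hence, under (C4), the model is identifiable for every link if and only if (C3)
holds.
\end{theorem}

The links in (b) need not be irregular. If $\Psi_0$ is the Logistic function, then
$\Psi$ is a smooth distribution function with a positive density and Logistic
tails. The two conditions studied by \citet{beppu2024} are special cases of (C3).

\begin{corollary}\label{cor:special}
\begin{itemize}
\item[(a)] For the affine index, (C3) holds if some ratio $p_i/p_j$ is monotone and
nonconstant, up to a null set. When $q=2$, the converse is also true.
\item[(b)] If $y$ takes finitely many values and $\V$ consists of all functions of
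$y$, then (C3) is equivalent to completeness, that is, to the condition that
$E_zk(y)=0$ for all $z$ implies $k=0$.
\end{itemize}
\end{corollary}

Thus Theorem \ref{thm:all} contains Lemma \ref{lem:BM} and shows that, over all
links, the lemma is sharp for a binary instrument. It is not sharp for three
levels. In Scenario S3 of Section \ref{sec:num}, (C3) holds although no two
mixtures of the $P_z$ have a nonconstant monotone likelihood ratio. The theorem
also covers mechanisms under which both small and large outcomes tend to be
missing.

\begin{example}[Nonmonotone response mechanism]
Let the respondents' densities be proportional to $\exp(\theta_zy)$ with respect
to a common measure, with $\theta_1,\dots,\theta_{r+1}$ distinct. Let $\V$ be the
polynomials in $y$ of degree at most $r$. A nonzero $v$ changes sign at $k\le r$
points. Some nontrivial combination of $e^{\theta_1y},\dots,e^{\theta_{k+1}y}$
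vanishes at these points. By Rolle's theorem it has at most $k$ real zeros,
counted with multiplicity. Hence it changes sign at these points and has no other
zero. So (C3) holds, and $r+1$ levels identify an index of degree $r$ for every
link.
\end{example}

\begin{example}[Violating (C3)]
Let $P_z=N(\mu_z,\sigma_z^2)$ with distinct variances, and let
$v(y)=\alpha+\beta y$. In a nonzero $f\in\W$, the term with the largest variance
dominates both tails, so $f$ has the same sign in both. Condition (C3) fails.
Whatever the means and the number of levels, the model is unidentifiable for some
smooth link with Logistic tails.
\end{example}

The characterization extends to a slope that is shared between strata.

\begin{corollary}\label{cor:strata}
Let $\bm u$ take finitely many values, and let the response probability be
$\Psi\{\alpha_{\bm u}+\beta m(y)\}$ with unrestricted intercepts. Suppose that
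$m(y)$ is integrable among respondents. The parameters are identifiable for every
link if and only if (C3) holds for the affine index in at least one stratum.
\end{corollary}

\subsection{Links with a convex weight function}

By Corollary \ref{cor:special}, further progress with a binary instrument
requires a restriction on the link. We call $\Psi$ a \emph{convex-weight link} if
$w=1/\Psi$ is strictly convex. This costs little in practice.

\begin{proposition}\label{prop:links}
Every log-concave link is a convex-weight link. This covers the Logistic, Probit
and complementary log-log links. The distribution function of a $t$ distribution
with at least one degree of freedom, including the Cauchy, is also a
convex-weight link.
\end{proposition}

In this subsection the index is affine and $E_z|T|<\infty$ for all $z$. Let $T_1$
and $T_2$ be independent, with the distributions of $T$ under $P_1$ and $P_2$. For
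$A,B\subset\R$, put
\[
\Gamma(A,B)=E\{(T_2-T_1)\,1(T_1\in A,\ T_2\in B)\}.
\]
Half-lines may be open or closed.
\begin{itemize}
\item[(C5)] $P_1\ne P_2$ and, after interchanging the two labels if necessary,
\[
\Gamma(A,A)\ge0,\qquad
\Gamma(A,B)+\Gamma(B,A)\ge-2\sqrt{\Gamma(A,A)\,\Gamma(B,B)}
\]
for all half-lines $A$ and $B$ that point in the same direction.
\end{itemize}
Each $\Gamma(A,B)$ is the mean of a two-sample $U$-statistic computed from the
respondents. Thus (C5) is a family of observable inequalities indexed by two
thresholds.

\begin{theorem}\label{thm:convex}
If two levels of the instrument satisfy (C5), then the model is identifiable for
every convex-weight link. When $q=2$, the model is identifiable for every
convex-weight link if and only if (C5) holds.
\end{theorem}

No knowledge of the sign of $\beta$ is required. A convenient sufficient condition
uses ratios of the distribution functions $F_z$ of $P_z$ in place of the ratio of
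densities.

\begin{proposition}\label{prop:hazard}
Suppose that $P_1\ne P_2$ and that $(1-F_2)/(1-F_1)$ and $F_2/F_1$ are
nondecreasing where they are defined. Then (C5) holds for every integrable,
strictly monotone $m$.
\end{proposition}

These two requirements are the hazard rate order and the reversed hazard rate
order. A monotone likelihood ratio implies both \citep[Section 1.C]{shaked2007},
and Scenarios S1 and S2 show that the converse is false. In a location model on
$\R$, both orders hold whenever the error distribution function $F$ and $1-F$ are
log-concave. These are the bi-log-concave distributions of \citet{dumbgen2017},
which may be multimodal.

For more than two levels, we obtain the exact condition when the sign of $\beta$
is known. Replacing $m$ by $-m$ if needed, we take $\beta\ge0$.
\begin{itemize}
\item[(C6)] For every $c\in\R$, there is $f\in\W$ such that
$\int_{\{T\le s\}}(T-c)f\,d\nu\ge0$ for all $s\in\R$, with strict inequality for
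some $s$.
\end{itemize}

\begin{proposition}\label{prop:sign}
For any $q$, the model restricted to $\beta\ge0$ is identifiable for every
convex-weight link if and only if (C6) holds.
\end{proposition}

Convexity of the weight function thus replaces the pointwise inequality in (C3)
by an integrated one.

\subsection{Vector-valued outcomes}

Finally, let $\bm y\in\R^d$ be a block of outcomes that are missing together, with
\begin{equation}\label{eq:normal}
P_z=N_d(\bm\mu_z,\Sigma),\qquad v(\bm y)=\alpha+\bm\beta^\top\bm y,
\end{equation}
where $\Sigma$ is positive definite. Put $\bm\eta_z=\Sigma^{-1/2}\bm\mu_z$.
\begin{itemize}
\item[(C7)] Every $\bm e\in\R^d$ is a nonnegative linear combination of those
differences $\bm\eta_i-\bm\eta_j$ that satisfy
$\bm e^\top(\bm\eta_i-\bm\eta_j)\ge0$.
\end{itemize}
For example, (C7) holds if the differences include an orthogonal basis of $\R^d$.

\begin{theorem}\label{thm:normal}
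In model \eqref{eq:normal}, the following are equivalent:
\begin{itemize}
\item[(a)] condition (C7) holds;
\item[(b)] the model is identifiable for every link;
\item[(c)] the model is identifiable for every convex-weight link.
\end{itemize}
When $q=d+1$, they are also equivalent to the following:
\begin{itemize}
\item[(d)] the matrix $M=(\bm\mu_1-\bm\mu_q,\dots,\bm\mu_d-\bm\mu_q)$ is
nonsingular, and $(M^\top\Sigma^{-1}M)^{-1}$ has nonpositive off-diagonal entries
and nonnegative row sums.
\end{itemize}
\end{theorem}

Statement (d) says that $\bm\eta_1,\dots,\bm\eta_{d+1}$ are the vertices of a
nondegenerate simplex with no obtuse dihedral angle. For $d=1$ it reduces to
$\mu_1\ne\mu_2$, the normal case of Lemma \ref{lem:BM}. For the Logistic link,
\[
\log(\rho_z-1)=-\alpha-\bm\beta^\top\bm\mu_z+\bm\beta^\top\Sigma\bm\beta/2,
\]
so nonsingularity of $M$ is enough. Theorem \ref{thm:normal} shows that this rank
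condition does not carry over to general links once $d\ge2$.

\section{Numerical examples}\label{sec:num}

Four scenarios separate the conditions above. All calculations are exact, and the
index is affine in the outcome.

\begin{itemize}
\item[S1:] (Outcome: four categories, Instrument: binary)\\
Let $y$ take the values $-3,-1,1,3$ with probabilities $(1,1,1,1)/4$ under $P_1$
and $(1,3,2,4)/10$ under $P_2$. The likelihood ratio $(0.4,1.2,0.8,1.6)$ is not
monotone, so some link is unidentifiable. One is given by any weight function
with the following values.
\[
\begin{array}{c|cccccccc}
x&-6&-3&-2&-1&1&2&3&6\\ \hline
w(x)&2.2&2.1&2.0&1.7&1.6&1.3&1.2&1.1
\end{array}
\]
The indices $y$ and $2y$ both give $(\rho_1,\rho_2)=(1.65,1.52)$, whereas
$E(y\mid z=1)$ equals $-14/33$ for the first and $-20/33$ for the second.

On the other hand, the ratios of cumulative probabilities are $(0.4,0.8,0.8,1)$,
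and those of upper tail probabilities are $(1,1.2,1.2,1.6)$. By Proposition
\ref{prop:hazard} and Theorem \ref{thm:convex}, the model is identifiable for
every convex-weight link.

\item[S2:] (Outcome: normal mixture, Instrument: binary)\\
Let $P_1$ and $P_2$ be mixtures of $N(\kappa_k,\sigma^2)$, where
$\kappa_1<\dots<\kappa_4$, with the probability vectors of S1 as weights. If a
family of distributions increases in the hazard rate order, then mixing
distributions that are ordered in that order give mixtures ordered in the same
way. The same holds for the reversed hazard rate order
\citep[Section 1.B]{shaked2007}. The normal location family increases in both
orders. Hence, for all $\kappa_k$ and $\sigma$, the model is identifiable for every
link in Proposition \ref{prop:links}.

As $\sigma\to0$, the density ratios at $\kappa_1,\dots,\kappa_4$ tend to
$(0.4,1.2,0.8,1.6)$. Lemma \ref{lem:BM} therefore does not apply when the
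components are well separated.

\item[S3:] (Outcome: nine categories, Instrument: three levels)\\
On $y\in\{1,\dots,9\}$, define
\[
s=(-3,-3,-3,-1,1,0,3,3,3),\qquad t=(-1,1,0,-1,1,0,-1,1,0),
\]
and take the mass functions $1/9$, $(4+s)/36$ and $(4+t)/36$. Their span is that
of $1$, $s$ and $t$. The sign of $y-c$ is matched by $s+3$ for $c\le4$, by $s-t$ for
$4\le c\le6$, and by $s-3$ for $c\ge6$. Thus (C3) holds, and the model is
identifiable for every link.

Every $f$ in the span satisfies $2f(3k)=f(3k-2)+f(3k-1)$ for $k=1,2,3$. A function
that matches the sign of $y-(3k-1/2)$ must therefore vanish at $3k-2$, $3k-1$ and
$3k$. This makes it a multiple of $s+3$, $s-t$ or $s-3$, respectively. These three
functions are linearly independent, so no two-dimensional subspace satisfies
(C3). By Corollary \ref{cor:special}, Lemma \ref{lem:BM} does not apply even after
levels are pooled. Completeness also fails, because $3<9$.

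\item[S4:] (Outcome: bivariate normal, Instrument: three or four levels)\\
Let the means be $(1,0)$, $(0,1)$ and $(0,0)$, with unit variances and correlation
$r\in(-1,1)$. Then $(M^\top\Sigma^{-1}M)^{-1}=\Sigma$. The model is identifiable
for every link if and only if $r\le0$. Adding a fourth level with mean $(1,1)$
gives identifiability for all $r$, because the differences $(1,1)$ and $(1,-1)$
remain orthogonal after multiplication by $\Sigma^{-1/2}$.
\end{itemize}

\section{Conclusion}\label{sec:concl}

We have given exact conditions under which a categorical instrument identifies a
nonignorable response mechanism throughout a class of links. They depend only on
the respondents' distributions. Compared with the monotone likelihood ratio, they
use all instrument levels jointly, allow nonmonotone mechanisms and vector
outcomes, and admit further mixture models under the standard links.

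The results have limits. Necessity refers to a class of links, so a particular
link may be identifiable when a condition fails. Restrictions that tie the strata
together more tightly than in Corollary \ref{cor:strata} may also add identifying
power. For convex-weight links with $q\ge3$, our condition is exact only when the
sign of $\beta$ is known. Lastly, the conditions concern population distributions,
and we have not developed formal tests of them.

\appendix
\section{Technical Proofs}

We begin with a lemma that turns a first-order degeneracy into an exactly
unidentifiable link. Write $\bm p=(p_1,\dots,p_q)^\top$ and
$\EE(k)=\int k\bm p\,d\nu=(E_1k,\dots,E_qk)^\top$. For a nonzero function $v$, define
\[
N=\{\bm a\in\R^q: v\,\bm a^\top\bm p=0\text{ a.e.}\},\qquad L=N^\perp .
\]
If $k$ is integrable and vanishes wherever $v$ does, then $\EE(k)\in L$. We shall
use the fact that a convex cone in $L$ either equals $L$ or lies in a half-space
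$\{\bm b:\bm a^\top\bm b\ge0\}$ with $\bm a\in L\setminus\{\bm0\}$.

\begin{lemma}\label{lem:link}
Let $v_0$ and $v\ne0$ be measurable functions. Let $\phi_1,\dots,\phi_n$ be smooth
nonnegative functions that vanish on a right half-line, and put
$\Phi_j(x)=\int_x^\infty\phi_j(t)\,dt$. Suppose that
\begin{itemize}
\item[(i)] for some $\varepsilon_1>0$ and all $j$, the functions $\Phi_j(v_0)$ and
$\sup_{0\le\varepsilon\le\varepsilon_1}|v|\phi_j(v_0+\varepsilon v)$ are integrable;
\item[(ii)] the vectors $\bm b_j=\EE\{v\phi_j(v_0)\}$ generate $L$ as a convex cone.
\end{itemize}
Then, for every sufficiently small $\varepsilon>0$ and every weight function $w_0$
for which $v_0$ and $v_0+\varepsilon v$ are admissible, there are $\lambda_j\ge0$ such
that $w=w_0+\sum_j\lambda_j\Phi_j$ is a weight function and
$\EE\{w(v_0)\}=\EE\{w(v_0+\varepsilon v)\}$, with both sides finite.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:link}]
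The vectors
\[
\bm b_j(\varepsilon)
=\varepsilon^{-1}\EE\{\Phi_j(v_0)-\Phi_j(v_0+\varepsilon v)\}
=\EE\Bigl\{v\int_0^1\phi_j(v_0+s\varepsilon v)\,ds\Bigr\}
\]
lie in $L$. By (i) and dominated convergence, they tend to $\bm b_j$ as
$\varepsilon\to0$. Condition (ii) is equivalent to
$\max_{\bm a\in L,|\bm a|=1}\min_j\bm a^\top\bm b_j<0$, and the left side is
continuous in the $\bm b_j$. Hence the $\bm b_j(\varepsilon)$ generate $L$ as a convex
cone for all small $\varepsilon$.

Fix such an $\varepsilon$. The vector
$\bm r=\EE\{w_0(v_0)-w_0(v_0+\varepsilon v)\}$ lies in $L$, so there are
$\lambda_j\ge0$ with $\bm r+\varepsilon\sum_j\lambda_j\bm b_j(\varepsilon)=\bm0$. This is
the asserted equality, and finiteness follows from (i). Each $\Phi_j$ is
continuous, nonnegative and nonincreasing, so $1/w$ is a link.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
(a) Let $v\ne v'$ be admissible, and let $f=\sum_za_zp_z$ be given by (C3) for
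$v-v'$. The function $K=w(v')-w(v)$ has the same sign as $v-v'$ at every point.
Therefore $\sum_za_zE_zK=\int Kf\,d\nu>0$, and $E_zK\ne0$ for some $z$.

(b) Write $v=bm+k$ as in (C4). Consider the convex cone of vectors
$\EE\{v\phi(m)\}\in L$, where $\phi\ge0$ is smooth with compact support. These
vectors are finite because $m\phi(m)$ is bounded.

Suppose that this cone is not $L$. Then some $\bm a\in L\setminus\{\bm0\}$ satisfies
$\int\phi(m)\,v\,\bm a^\top\bm p\,d\nu\ge0$ for all such $\phi$. The image under $m$
of $v\,\bm a^\top\bm p\,d\nu$ has finite variation on bounded sets, so it is a
nonnegative measure. Since $m$ is strictly monotone, it generates the Borel
$\sigma$-field of $y$. Thus $v\,\bm a^\top\bm p\ge0$ a.e. This function is not a.e.\
zero, because $\bm a\notin N$. That contradicts the failure of (C3) at $v$.

The cone is therefore $L$. Choose finitely many $\phi_j$ whose vectors are the
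elements of a basis of $L$ and their negatives. They satisfy (ii) of Lemma
\ref{lem:link} with $v_0=m$. For (i), the $\Phi_j$ are bounded. Let the $\phi_j$ be
supported in $[-R,R]$, and let $\varepsilon\le1$ and $\varepsilon|b|\le1/2$. If
$\phi_j(m+\varepsilon v)\ne0$, then $|m|\le2(R+|k|)$, and so
\[
|v|\le2|b|(R+|k|)+|k|.
\]
This bound is integrable, so the lemma gives (b).

For the last assertion of the theorem, take $\Psi_0$ bounded away from zero, so
that every index is admissible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:special}]
(a) Nonzero constant indices are matched by $\pm p_1$, so only $v=T-c$ needs to be
considered. Regard $R=p_2/p_1$ as a function of $T$. Let $I$ be the nonempty open
interval of those $c$ for which both $\{T<c\}$ and $\{T>c\}$ have positive
probability.

Suppose that $R$ is nonconstant and, without loss of generality, nondecreasing.
For $c\notin I$, take $f=\pm p_1$. For $c\in I$, choose $\lambda$ between the
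essential supremum of $R$ on $\{T<c\}$ and its essential infimum on $\{T>c\}$, and
take $f=p_2-\lambda p_1$. Then $(T-c)f\ge0$. If this product vanished a.e., then $R$
would equal $\lambda$ on both sides of $c$ and, being monotone, would be constant.
Hence (C3) holds.

Conversely, let $q=2$ and assume (C3). Let $I_+$ be the set of $c\in I$ such that
$R(t)\le R(t')$ for almost all pairs $t<c<t'$, and define $I_-$ by the reverse
inequality. Both sets are closed in $I$. For $c\in I$, the function
$f=(a_1+a_2R)p_1$ in (C3) must have $a_2\ne0$, so $c\in I_+\cup I_-$. If $c$ were in
both sets, then $f/p_1$ would be constant on $\{T\ne c\}$. The inequality
$(T-c)f\ge0$ would force this constant to be zero, contrary to (C3). As $I$ is
connected, $I=I_+$ or $I=I_-$. Discarding one null set for each rational $c\in I$
shows that $R$ is monotone. It is nonconstant because $I_+\cap I_-$ is empty.

(b) Completeness means that $\W$ contains all functions of $y$. In that case take
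$f=v$. Otherwise some $v\ne0$ satisfies $\int vf\,d\nu=0$ for all $f\in\W$, and (C3)
fails at $v$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strata}]
If (C3) holds in one stratum, Theorem \ref{thm:all} identifies $\beta$. Each
intercept is then identified, because $E_1w(\alpha+\beta T)$ is strictly decreasing
in $\alpha$ where it is finite.

Conversely, number the strata $u=1,\dots,U$, and suppose that (C3) fails in stratum
$u$ at $v_u=T-c_u$. Apply Lemma \ref{lem:link}, whose proof does not use (C2), to
the distribution of $(u,y)$ among respondents, with one density for each pair
$(u,z)$. Take $v(u,y)=v_u(y)$ and $v_0(u,y)=T+uS$, where $S$ is a large constant.
The space $L$ is the direct sum of the spaces $L_u$ of the strata.

The proof of Theorem \ref{thm:all}(b) gives compactly supported functions
$\phi_{uj}$ whose vectors in stratum $u$ generate $L_u$. The shifted function
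$\phi_{uj}(\cdot-uS)$, evaluated at $v_0$, yields the same vector in stratum $u$. In
another stratum $u'$ it yields the expectations of
$v_{u'}\phi_{uj}\{T+(u'-u)S\}$, which tend to zero as $S\to\infty$ by dominated
convergence. Generating $L$ is stable under small perturbations within $L$, so (ii)
holds for large $S$. Condition (i) holds because $v$ is integrable and the
$\phi_{uj}$ have compact support. With a bounded $w_0$, the lemma gives a link under
which $v_0$ and $v_0+\varepsilon v$ cannot be distinguished. Their common slopes are
$1$ and $1+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:links}]
If $\Psi$ is log-concave, then $-\log\Psi$ is convex and strictly decreasing, so its
exponential $w$ is strictly convex.

For the $t$ distribution with $\kappa\ge1$ degrees of freedom and density $\psi$, we
have $w''=(2\psi^2-\psi'\Psi)/\Psi^3$. This is positive for $x\ge0$. For $x<0$, put
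$B(x)=(\kappa+x^2)\psi(x)/(\kappa|x|)$. Then $B'=(1+x^{-2})\psi>\psi$ and
$B(-\infty)=0$, so $\Psi<B$. Since $\psi'=(\kappa+1)|x|\psi/(\kappa+x^2)$, we obtain
$\psi'\Psi<(1+1/\kappa)\psi^2\le2\psi^2$.
\end{proof}

To prove Theorem \ref{thm:convex}, define for bounded $\psi$ the quadratic form
\begin{equation}\label{eq:J}
\begin{split}
J(\psi)&=E\{(T_2-T_1)\psi(T_1)\psi(T_2)\}\\
&=E_1\{\psi(T)\}\,E_2\{(T-c)\psi(T)\}-E_2\{\psi(T)\}\,E_1\{(T-c)\psi(T)\},
\end{split}
\end{equation}
where $c$ is arbitrary. We have
\[
J(a1_A+b1_B)=a^2\Gamma(A,A)+ab\{\Gamma(A,B)+\Gamma(B,A)\}+b^2\Gamma(B,B).
\]
The inequalities in (C5) are therefore equivalent to
\begin{equation}\label{eq:copos}
J(a1_A+b1_B)\ge0\quad\text{for all $a,b\ge0$ and all half-lines $A,B$ of the same
direction.}
\end{equation}
By dominated convergence, \eqref{eq:copos} extends to $A=\R$ or $B=\R$.

\begin{lemma}\label{lem:strict}
Assume \eqref{eq:copos} and $P_1\ne P_2$. Let $\phi:\R\to(0,\infty)$ be strictly
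monotone, with $(T-c)\phi(T)$ integrable under $P_1$ and $P_2$. If
$E_1\{(T-c)\phi(T)\}=0$, then $E_2\{(T-c)\phi(T)\}>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:strict}]
Let $\mathcal H$ consist of $\R$ and all half-lines that point in the direction in
which $\phi$ increases. Put $\xi_z(A)=E_z\{(T-c)1_A(T)\}$. By (C2) and the
hypothesis, $T$ has mass on both sides of $c$. Moreover,
\[
-\phi(c)\,\xi_1(\R)=E_1[(T-c)\{\phi(T)-\phi(c)\}].
\]
Hence $\xi_1(\R)<0<\xi_1((c,\infty))$ if $\phi$ increases, and
$\xi_1((-\infty,c))<0<\xi_1(\R)$ if $\phi$ decreases. In both cases $\xi_1$ takes both
signs on $\mathcal H$.

Step I. We find $\lambda$ with $\xi_2\ge\lambda\xi_1$ on $\mathcal H$. Let
$\psi=a1_A+b1_B$, with $a,b\ge0$ and $A,B\in\mathcal H$, satisfy
$E_1\{(T-c)\psi(T)\}=0$. Then $E_2\{(T-c)\psi(T)\}\ge0$. This follows from
\eqref{eq:J} and \eqref{eq:copos} if $E_1\psi(T)>0$, and from (C2) otherwise. In
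particular, $\xi_1(A)=0$ implies $\xi_2(A)\ge0$. If $\xi_1(A)>0>\xi_1(B)$, the choice
$\psi=1_A/\xi_1(A)-1_B/\xi_1(B)$ gives
\[
\xi_2(A)/\xi_1(A)\ge\xi_2(B)/\xi_1(B).
\]
The infimum $\lambda$ of the left side over such $A$ is therefore finite, and the
finite signed measure $D=\xi_2-\lambda\xi_1$ is nonnegative on $\mathcal H$.

Step II. By Fubini's theorem,
\[
E_2\{(T-c)\phi(T)\}=\int\phi\,dD=\int_0^\infty D(\{\phi>r\})\,dr\ge0 .
\]
Suppose that equality holds. Then $D(\{\phi>r\})=0$ for almost every $r$. Because
$\phi$ is strictly monotone, $D$ vanishes on a family of half-lines whose endpoints
are dense in $\R$, and so $D=0$. Thus the distribution of $T_2$ equals $\lambda$ times
that of $T_1$ plus a mass $1-\lambda$ at $c$. For $A=[c,\infty)$ and for
$A=(-\infty,c]$, formula \eqref{eq:J} now gives
\[
0\le J(1_A)=(\lambda-1)\xi_1(A).
\]
The two values of $\xi_1(A)$ have opposite signs, so $\lambda=1$. This means
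$P_1=P_2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
\emph{Sufficiency.} Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be admissible, with
$E_1w(\alpha+\beta T)=E_1w(\alpha'+\beta'T)$. If $\beta=\beta'$, strict monotonicity
gives $\alpha=\alpha'$. It remains to show that $\beta>\beta'$ implies
\begin{equation}\label{eq:compare}
E_2w(\alpha+\beta T)<E_2w(\alpha'+\beta'T).
\end{equation}
First suppose that $\beta\beta'\ge0$. The two affine functions take a common value
$x_0$ at some point $c$. Writing $w'$ for the right derivative, we have
\begin{equation}\label{eq:secant}
w(\alpha'+\beta't)-w(\alpha+\beta t)=(t-c)\phi(t),\qquad
\phi(t)=-\int_{\beta'}^{\beta}w'\{x_0+b(t-c)\}\,db .
\end{equation}
The function $w'$ is negative and strictly increasing. Hence $\phi$ is positive. It
is strictly decreasing if $\beta'\ge0$ and strictly increasing if $\beta\le0$. Lemma
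\ref{lem:strict} gives \eqref{eq:compare}.

Next suppose that $\beta>0>\beta'$. Choose $\alpha_0$ with
$w(\alpha_0)=E_1w(\alpha+\beta T)$. The pair $(\alpha_0,0)$ is admissible, and two
applications of the first case give
$E_2w(\alpha+\beta T)<w(\alpha_0)<E_2w(\alpha'+\beta'T)$.

\emph{Necessity.} Let $q=2$, and assume identifiability for every convex-weight
link. Let $\mathcal C$ be the convex set of strictly convex, continuously
differentiable weight functions with a bounded derivative and $w(\infty)=1$. For
$w\in\mathcal C$, every affine index is admissible. For each $\rho>1$ and
$\beta\in\R$, a unique $\alpha$ solves $E_1w(\alpha+\beta T)=\rho$. Define
$H(w,\rho,\beta)=E_2w(\alpha+\beta T)$ at this $\alpha$. The implicit function theorem
gives
\begin{equation}\label{eq:dH}
\frac{\partial H}{\partial\beta}=-\frac{J(\psi)}{E_1\psi(T)},\qquad
\psi(t)=-w'(\alpha+\beta t).
\end{equation}

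By identifiability, $H$ is injective in $\beta$, hence strictly monotone. In
particular, $P_1\ne P_2$. The direction of monotonicity is the sign of
$H(w,\rho,1)-H(w,\rho,0)$. This difference never vanishes and, again by the
implicit function theorem, is continuous along line segments in
$\mathcal C\times(1,\infty)$. The direction is therefore the same for all $w$ and
$\rho$. By \eqref{eq:dH}, $J\{-w'(\alpha+\beta\,\cdot)\}$ has the same weak sign for
all $w\in\mathcal C$ and all $(\alpha,\beta)$. Interchanging the labels changes $J$ to
$-J$, so we may take this sign to be nonnegative.

For $a,b>0$ and $s_1,s_2\in\R$, the function
\[
w_n(x)=1+\frac an\log\{1+e^{-n(x-s_1)}\}+\frac bn\log\{1+e^{-n(x-s_2)}\}
\]
belongs to $\mathcal C$. For $x\ne s_1,s_2$, the value $-w_n'(x)$ converges boundedly
to $a1(x<s_1)+b1(x<s_2)$. Taking $\alpha=0$ and $\beta=\pm1$ proves \eqref{eq:copos}
for $a,b>0$ and half-lines whose endpoints are not atoms of $T$. The remaining
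cases follow by taking limits.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hazard}]
Reversing the sign of $T$ and interchanging the labels preserves (C5), so we may
take $m$ increasing. We regard $P_z$ as the distribution of $T$. Let $B\subset A$ be
right half-lines. If $P_1(B)=0$, then $\Gamma(A,B)=\Gamma(B,A)=0$ by (C2), so assume
$P_1(B)>0$. Put $d(A,B)=P_1(A)P_2(B)-P_1(B)P_2(A)$ and $C_r=(r,\infty)$. From
$T_2-T_1=\int\{1(T_2>r)-1(T_1>r)\}\,dr$ we obtain
\[
\Gamma(A,B)+\Gamma(B,A)=\int\{d(A,B\cap C_r)+d(B,A\cap C_r)\}\,dr .
\]
By hypothesis, $R(A)=P_2(A)/P_1(A)$ does not decrease as a right half-line $A$
shrinks. If $C_r\subset B$, both terms of the integrand are nonnegative. If
$A\subset C_r$, they cancel. If $B\subset C_r\subset A$, their sum is
\[
P_1(B)\bigl[P_1(A)\{R(B)-R(A)\}-P_1(C_r)\{R(B)-R(C_r)\}\bigr]\ge0 .
\]
Thus $\Gamma(A,B)+\Gamma(B,A)\ge0$, including when $A=B$. For left half-lines, apply
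the same argument to $(-T_2,-T_1)$ and use the monotonicity of $F_2/F_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sign}]
Assume (C6). Equal slopes are handled as in Theorem \ref{thm:convex}, so take two
admissible indices with $\beta>\beta'\ge0$. Let $c$ and the strictly decreasing $\phi$
be as in \eqref{eq:secant}. Take $f$ from (C6), and put
$D(A)=\int_{\{T\in A\}}(T-c)f\,d\nu$. Then $D$ is nonnegative on $\R$ and on all left
half-lines. By right continuity, it is positive on the left half-lines with
endpoints in some open interval. Hence
\[
\int(T-c)\phi(T)f\,d\nu=\int_0^\infty D(\{\phi>r\})\,dr>0,
\]
and the two indices give different values of some $\rho_z$.

Conversely, suppose that (C6) fails at $c$, and let $v=T-c$. Consider the convex
cone of vectors $\EE\{v\phi(T)\}$, where $\phi$ is smooth, bounded, nonincreasing and
zero on a right half-line. If this cone is not $L$, some
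$\bm a\in L\setminus\{\bm0\}$ has a nonnegative inner product with all its elements.
Approximating $1(T\le s)$ gives $\int_{\{T\le s\}}v\,\bm a^\top\bm p\,d\nu\ge0$ for all
$s$. These integrals are not all zero, because $\bm a\notin N$. This contradicts the
choice of $c$, so the cone is $L$.

Apply Lemma \ref{lem:link} with finitely many such $\phi_j$, with $v_0=T$, and with
$w_0(x)=1+\log(1+e^{-x})$. Condition (i) holds because $T$ is integrable. Each
$\Phi_j$ is convex, so the resulting $w$ is strictly convex. It does not distinguish
two indices with slopes $1$ and $1+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
After replacing $\bm y$ by $\Sigma^{-1/2}\bm y$, we have $P_z=N_d(\bm\eta_z,I)$.
Clearly (b) implies (c).

Step I. We prove that (a) implies (b). Let $X\sim N(0,1)$ and $G(a,s)=Ew(a+sX)$.
This is strictly decreasing in $a$ where it is finite. Suppose that
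$(\alpha,\bm\beta)$ and $(\alpha',\bm\beta')$ give the same finite $\rho_z$. Put
$a_z=\alpha+\bm\beta^\top\bm\eta_z$ and $s=|\bm\beta|$, and define $a_z'$ and $s'$
likewise. Then $G(a_z,s)=\rho_z=G(a_z',s')$. Hence $(a_z)$ and $(a_z')$ are ordered
in the same way and have the same ties.

By (C7), the differences $\bm\eta_i-\bm\eta_j$ span $\R^d$. Thus $s=0$ if and only if
$s'=0$. If $s=s'$, then $a_z=a_z'$ for all $z$, and the parameters coincide. By
symmetry, it remains to exclude $0<s<s'$. Put
\[
\bm e=\bm\beta/s,\quad \bm e'=\bm\beta'/s',\quad
\Delta_{ij}=\bm e^\top(\bm\eta_i-\bm\eta_j),\quad
\Delta_{ij}'=\bm e'^\top(\bm\eta_i-\bm\eta_j).
\]
The numbers $\Delta_{ij}$ and $\Delta'_{ij}$ have the same sign.

Suppose that $\Delta=\Delta_{ij}>0$. The function $K(x)=w(a_j+sx)-w(a_j'+s'x)$ is
negative to the left of some $x_0$ and positive to its right, and $EK(X)=0$. Since
$w$ is decreasing and positive, $K(X+\Delta)$ is integrable, and
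\[
EK(X+\Delta)=e^{-\Delta^2/2}E\{K(X)(e^{\Delta X}-e^{\Delta x_0})\}>0 .
\]
Therefore
\[
G(a_j'+s'\Delta_{ij},s')<G(a_j+s\Delta_{ij},s)=\rho_i=G(a_j'+s'\Delta_{ij}',s'),
\]
which gives $\Delta_{ij}>\Delta_{ij}'$. By (C7), we can write
$\bm e'=\sum\lambda_{ij}(\bm\eta_i-\bm\eta_j)$ with $\lambda_{ij}\ge0$, where the sum
runs over pairs with $\Delta'_{ij}\ge0$. Then
\[
1=\sum\lambda_{ij}\Delta_{ij}'<\sum\lambda_{ij}\Delta_{ij}=\bm e^\top\bm e'\le1,
\]
a contradiction.

Step II. We prove that (c) implies (a). Suppose that (C7) fails at a unit vector
$\bm e$. By Farkas' lemma, there is $\bm b$ with $\bm b^\top\bm e<0$ such that
$\bm b^\top(\bm\eta_i-\bm\eta_j)\ge0$ whenever $\bm e^\top(\bm\eta_i-\bm\eta_j)\ge0$.
Let $t_1<\dots<t_n$ be the distinct values of $\bm e^\top\bm\eta_z$. Let $\zeta$ be
half their smallest gap, with $\zeta=1$ if $n=1$.

For $\varepsilon>0$, put $\bm e'=(\bm e-\varepsilon\bm b)/|\bm e-\varepsilon\bm b|$. The
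denominator exceeds one. All levels with $\bm e^\top\bm\eta_z=t_k$ share one value of
$\bm b^\top\bm\eta_z$, and hence one value $t_k'$ of $\bm e'^\top\bm\eta_z$. Moreover,
$t_{k+1}'-t_k'<t_{k+1}-t_k$. Fix $\varepsilon$ so small that $|t_k'-t_k|<\zeta/4$ for
all $k$. The numbers $h_k=\zeta/4+t_k'-t_k$ then satisfy
\[
\zeta/2>h_1>\dots>h_n>0 .
\]

For $\tau>0$, consider the two distinct indices
\[
v=\bm e^\top\bm y,\qquad v'=\zeta/4+\sqrt{1+2\tau}\;\bm e'^\top\bm y .
\]
Put $\ell_k=(\zeta/4+\sqrt{1+2\tau}\,t_k'-t_k)/\tau$, and let $\bm\lambda$ range over
the box $Q=\prod_{k=1}^n[\ell_k-1,\ell_k+1]$. As $\tau\to0$, uniformly on $Q$,
\begin{equation}\label{eq:asymp}
\tau\lambda_k\to h_k,\qquad \lambda_k-\lambda_{k+1}\to\infty .
\end{equation}
Take $\tau$ small enough that $\lambda_1>\dots>\lambda_n>0$ and $\tau\lambda_1<\zeta/2$
on $Q$. Define $c_1=1$,
$c_{k+1}=c_k\exp\{-(\lambda_k-\lambda_{k+1})(t_k+t_{k+1})/2\}$, and
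\[
w_{\bm\lambda}(x)=1+\sum_{k=1}^nc_k\exp(-\lambda_kx-\lambda_k^2/2).
\]
This is a strictly convex weight function for which every affine index is
admissible. For a level $z$ with $\bm e^\top\bm\eta_z=t_j$, the normal moment
generating function gives
\[
D_j(\bm\lambda):=
\frac{E_zw_{\bm\lambda}(v')-E_zw_{\bm\lambda}(v)}{c_je^{-\lambda_jt_j}}
=\sum_{k=1}^nR_{kj}\bigl\{e^{\tau\lambda_k(\lambda_k-\ell_j)}-1\bigr\},
\qquad R_{kj}=\frac{c_ke^{-\lambda_kt_j}}{c_je^{-\lambda_jt_j}} .
\]
By the choice of the $c_k$,
\[
R_{k+1,j}/R_{kj}=\exp[(\lambda_k-\lambda_{k+1})\{t_j-(t_k+t_{k+1})/2\}].
\]
The expression in braces is at most $-\zeta$ for $k\ge j$ and at least $\zeta$ for
$k<j$. Since $R_{jj}=1$, it follows that $R_{kj}\le\exp(-\zeta|\lambda_k-\lambda_j|)$.
Also,
\[
\bigl|e^{\tau\lambda_k(\lambda_k-\ell_j)}-1\bigr|
\le\exp\{\zeta(|\lambda_k-\lambda_j|+1)/2\}.
\]
By \eqref{eq:asymp}, the terms of $D_j$ with $k\ne j$ tend to zero uniformly on $Q$.
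On the faces $\lambda_j=\ell_j\pm1$, the term with $k=j$ tends to $e^{\pm h_j}-1$.
Thus, for small $\tau$, each $D_j$ is negative on the face $\lambda_j=\ell_j-1$ and
positive on the face $\lambda_j=\ell_j+1$.

The Poincar\'e--Miranda theorem \citep{kulpa1997} states that a continuous map from
a box in $\R^n$ to $\R^n$ has a zero if, for each $j$, its $j$th component has
opposite signs on the two $j$th faces. At a zero of $(D_1,\dots,D_n)$, the link
$1/w_{\bm\lambda}$ does not distinguish $v$ from $v'$. Hence (c) fails.

Step III. Let $q=d+1$. If $M$ is singular, the differences do not span $\R^d$, and
both (a) and (d) fail. Otherwise, let $\bm b_z$ be the gradient of the $z$th
barycentric coordinate of the simplex with vertices $\bm\eta_1,\dots,\bm\eta_q$. Then
\[
\bm b_z^\top(\bm\eta_i-\bm\eta_j)=1(z=i)-1(z=j),\qquad\sum_z\bm b_z=\bm0 .
\]
The Gram matrix of $\bm b_1,\dots,\bm b_d$ is $(M^\top\Sigma^{-1}M)^{-1}$. Thus (d)
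says that $\bm b_i^\top\bm b_j\le0$ for all $i\ne j$. The $\bm b_z$ are inward normals
to the facets, so this means that no dihedral angle is obtuse.

Assume (d). Given $\bm e$, relabel the levels so that $t_z=\bm e^\top\bm\eta_z$ is
nondecreasing. The vectors $\bm B_k=\sum_{z>k}\bm b_z$, $k=1,\dots,d$, form the basis
dual to $\bm\eta_{k+1}-\bm\eta_k$. Hence
\[
\bm e=\sum_{k=1}^d(t_{k+1}-t_k)\bm B_k
=\sum_{k=1}^d(\bm e^\top\bm B_k)(\bm\eta_{k+1}-\bm\eta_k).
\]
For $k\le l$, we have
$\bm B_k^\top\bm B_l=-\sum_{i\le k}\sum_{j>l}\bm b_i^\top\bm b_j\ge0$. The first
expansion then gives $\bm e^\top\bm B_k\ge0$, and the second gives (C7).

Conversely, suppose that $\bm b_i^\top\bm b_j>0$ for some $i\ne j$. Put
$\bm e=\bm b_i-\varepsilon\bm b_j$, with $\varepsilon>0$ so small that
$\bm b_j^\top\bm e>0$. The level $j$ is the unique minimizer of $\bm e^\top\bm\eta_z$.
Every difference allowed in (C7) therefore has a nonpositive inner product with
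$\bm b_j$. So $\bm e$ is not a nonnegative combination of these differences, and
(C7) fails.
\end{proof}

\end{document}
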